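# A Square-Root Law for Cost-Sensitive Online Multiple Kernel Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning the kernel together with the classifier is a central problem in mining data streams. This paper determines its worst-case price when the kernel may be any valid linear combination of $m$ base kernels, with coefficients of either sign. At margin $\gamma$, the optimal number of mistakes is
$$\Theta\big(1/\gamma^2+\sqrt m/\gamma\big).$$
The best previous bound was linear in $m$, even for i.i.d. data. When a missed positive costs $\rho\ge1$ false alarms, the optimal cost is $\Theta\big(\rho/\gamma^2+(\rho/\gamma)\sqrt{m/\ln(e\rho)}\big)$. We attain these rates in polynomial time by sampling kernels according to the usual multiple kernel objective instead of minimizing it. The same scheme gives the optimal balanced-accuracy regret on arbitrary streams and the optimal sample complexity in the separable batch setting. All of these bounds are tight up to universal constants.

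**Keywords:** Cost-Sensitive Learning; Online Learning; Multiple Kernel Learning; Mistake Bounds

## 1. Introduction

In applications such as anomaly detection, examples arrive one at a time, the important class is rare, and a good kernel is not known beforehand. Sahoo, Zhao and Hoi (2016) proposed Cost-Sensitive Online Multiple Kernel Classification (CSOMKC) for this situation. Their objective asks for the best combination of kernels. Their algorithm trains one predictor per kernel and mixes the predictors, using either convex weights or, for more generality, signed weights.

Their analysis leaves three issues: (i) the final guarantees compare only with the best single kernel; (ii) the signed variant has no guarantee; and (iii) the price of not knowing the kernel grows with the length of the stream, even on separable data.

At the level of kernels, signed weights lead to the original problem of Lanckriet et al. (2004): learn with any positive semidefinite linear combination of $m$ base kernels. Such combinations can cancel a nuisance component shared by several kernels. They also cover every family that is linear in a positive semidefinite matrix, such as Mahalanobis inner products, multi-task kernels with unknown task covariance, and the kernels of Colbert and Peet (2020). Existing bounds for this problem charge at least one example per parameter.

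We show that the true price is the square root of the number of parameters divided by the margin. We design Tempered Online Multiple Kernel Classification (TOMKC), which keeps the two-step structure of CSOMKC but applies it to the whole continuum of valid kernels. We bound its cost on separable streams (Theorem 1) and its regret on arbitrary streams (Theorem 2). We then prove matching lower bounds (Theorem 3) and derive a margin bound that applies to every batch kernel learning method (Theorem 4).

## 2. Related Work

Our work is most closely related to learning bounds for kernel families. Srebro and Ben-David (2006) bounded the pseudo-dimension of the linear combinations by $m$ and obtained the complexity term $\tilde O(m+\gamma^{-2})$. To our knowledge this is the best published bound for that family. The Rademacher chaos method of Ying and Campbell (2009) gives $\tilde O(m\gamma^{-2})$. Our term is never larger in order, and it is polynomially smaller when $m$ is polynomially larger than $\gamma^{-2}$. For example, at $m=\gamma^{-4}$ it is $\gamma^{-3}$ rather than $\gamma^{-4}$.

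For convex combinations the term $\gamma^{-2}\ln m$ is available (Cortes et al., 2010; Kakade et al., 2012), and there are online algorithms based on group norms (Jie et al., 2010). These results need nonnegative weights. Hoi et al. (2013) and Sahoo et al. (2016) compete with the best kernel in the pool.

We also draw on several ideas from online learning. Weighted voting is due to Littlestone and Warmuth (1994), and unequal voting thresholds appear in Helmbold et al. (2000). Lemma 2 is a standard primal-dual estimate (Shalev-Shwartz and Singer, 2007). Bayesian averaging over kernel weights was proposed by Girolami and Rogers (2005).

The closest technique is the analysis of universal portfolios by Blum and Kalai (1999), which Kalai and Vempala (2002) made efficient by sampling. That analysis shrinks the parameter set to a tiny neighbourhood of the optimum, at a cost at least linear in the dimension. Our observation is that kernels need only a *slight* shrinking. Adding a positive semidefinite kernel never increases the norm of a function, so a small share of the right kernel is enough.

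## 3. TOMKC: Tempered Online Multiple Kernel Classification

### 3.1. Problem Setting

In round $t$ the learner receives $x_t\in\mathcal X$, predicts a label, and then observes $y_t\in\{-1,+1\}$. Let $T_p,T_n$ be the numbers of positive and negative examples, and let $M_p,M_n$ be the numbers of mistakes on them. The two measures of interest are
$$\textit{cost}=cM_p+(1-c)M_n,\qquad \textit{sum}=1-\alpha\frac{M_p}{T_p}-(1-\alpha)\frac{M_n}{T_n}.$$
Both are determined by the weighted mistake count
$$W=\rho M_p+M_n .$$
For $\rho=c/(1-c)$ we have $\textit{cost}=(1-c)W$. For $\rho=\alpha T_n/((1-\alpha)T_p)$ we have $\textit{sum}=1-(1-\alpha)W/T_n$.

As in Sahoo et al. (2016), $\rho$ is given. We name the classes so that $\rho\ge1$. We write $\rho_t=\rho$ if $y_t=+1$ and $\rho_t=1$ otherwise, and we put $\lambda=\ln(e\rho)\ge 1$.

### 3.2. Cost-Sensitive Classification with a Kernel Family

A *kernel family of dimension $m$* is a set
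$$K_\theta=\kappa_0+\sum_{i=1}^m\theta_i\kappa_i,\qquad\theta\in\Theta,$$
where $\Theta\subset\mathbb R^m$ is compact and convex with nonempty interior. Every $K_\theta$ must be *valid*, meaning positive semidefinite with $K_\theta(x,x)\le1$ for all $x$. The symmetric functions $\kappa_i$ need not be positive semidefinite themselves.

The set of all valid linear combinations of $m$ given functions is closed, bounded and convex, so it is a family of dimension at most $m$. The family is known to the learner.

Let $\mathcal H_\theta$ be the reproducing kernel Hilbert space of $K_\theta$, with norm $\|\cdot\|_\theta$. A stream has *margin $\gamma$* if some $\theta\in\Theta$ and $f\in\mathcal H_\theta$ satisfy $\|f\|_\theta\le1/\gamma$ and $y_tf(x_t)\ge1$ for all $t$.

For a set $S$ of rounds and a constant $C>0$, define
$$L_S(f)=\sum_{s\in S}\rho_s\max\{0,1-y_sf(x_s)\},\qquad
J_S(\theta)=\min_{f\in\mathcal H_\theta}\ \tfrac12\|f\|_\theta^2+C\,L_S(f).\tag{1}$$
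Minimizing $J_S$ over the simplex is problem (4) of Sahoo et al. (2016). By the usual SVM duality,
$$J_S(\theta)=\max_{0\le a_s\le C\rho_s}\ \sum_{s\in S}a_s-\frac12\sum_{s,s'\in S}a_sa_{s'}y_sy_{s'}K_\theta(x_s,x_{s'}).\tag{2}$$
Thus $J_S$ is a maximum of affine functions of $\theta$, and is convex.

### 3.3. TOMKC Algorithms

The state of the algorithm is a set $S$ of stored examples. It determines a predictor for every kernel and a distribution over the kernels.

#### 3.3.1. Kernel predictors

The predictor for $\theta$ is the unique minimizer $f_{S,\theta}$ in (1). It is computed only for those $\theta$ that the algorithm visits.

#### 3.3.2. Kernel combination

For a parameter $\beta>0$, let $\mu_S$ be the distribution on $\Theta$ with density proportional to $e^{-\beta J_S(\theta)}$. We use it in two ways.

**Vote combination.** This variant is for separable streams. It uses $C=1$, $\beta=2\lambda$ and $\tau=e^{-\lambda/2}$, and it stores only its mistakes. It does not need to know $\gamma$.

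**Draw combination.** This variant is for arbitrary streams. It uses $\beta=1$, predicts with one random kernel, and stores every example.

> **Algorithm 1: TOMKC**
>
> **Initialize** $S=\emptyset$.
>
> **For** $t=1,2,\dots$, receive $x_t$ and apply one of the following.
>
> **Vote:**
> 1. Compute $\hat p_t$ within $\tau/16$ of $p_t=\mu_S\{\theta:f_{S,\theta}(x_t)>0\}$.
> 2. Predict $+1$ if $\hat p_t\ge5\tau/16$, and $-1$ otherwise.
> 3. Receive $y_t$. If the prediction was wrong, add $t$ to $S$.
>
> **Draw:**
> 1. Draw $\theta\sim\mu_S$, and let $z$ be $f_{S,\theta}(x_t)$ clipped to $[-1,1]$.
> 2. Predict $+1$ with probability $(1+z)/2$, and $-1$ otherwise.
> 3. Receive $y_t$ and add $t$ to $S$.

With $\hat p_t=p_t$, TOMKC(Vote) is deterministic.

### 3.4. Theoretical Analysis

We track the potential
$$F(S)=-\ln\mathbb E_{\theta\sim\mathrm{Unif}(\Theta)}\,e^{-\beta J_S(\theta)}.$$
It satisfies $F(\emptyset)=0$ and
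$$F(S\cup\{t\})-F(S)=-\ln\mathbb E_{\theta\sim\mu_S}\,e^{-\beta\left(J_{S\cup\{t\}}(\theta)-J_S(\theta)\right)}.\tag{3}$$
The first lemma is the source of the square root.

**Lemma 1.** *For every $S$, every $\theta^*\in\Theta$ and every $f$ with $\|f\|_{\theta^*}\le U$,*
$$F(S)\le\beta C\,L_S(f)+\tfrac12\beta U^2+U\sqrt{2\beta m}.$$

**Proof.** Fix $u>0$ and put $s=u/(1+u)$. The set $\Theta'=s\theta^*+(1-s)\Theta$ lies in $\Theta$. It has a fraction $(1+u)^{-m}\ge e^{-mu}$ of the volume of $\Theta$.

For $\theta'=s\theta^*+(1-s)\theta$, the difference $K_{\theta'}-sK_{\theta^*}=(1-s)K_\theta$ is positive semidefinite. The inclusion theorem of Aronszajn (1950) states that in this case $\mathcal H_{\theta^*}\subseteq\mathcal H_{\theta'}$ and $\|f\|_{\theta'}^2\le\|f\|_{\theta^*}^2/s$. Hence
$$J_S(\theta')\le C\,L_S(f)+\tfrac12(1+1/u)U^2\qquad\text{for all }\theta'\in\Theta'.$$
Restricting the expectation in $F$ to $\Theta'$ gives
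$$F(S)\le\beta C\,L_S(f)+\tfrac12\beta U^2+\frac{\beta U^2}{2u}+mu .$$
The infimum of the last two terms over $u>0$ is $U\sqrt{2\beta m}$. ∎

The second lemma shows that a kernel loses weight when its predictor errs.

**Lemma 2.** *Let $t\notin S$ and $\ell=\max\{0,1-y_tf_{S,\theta}(x_t)\}$. For every $a\in[0,C\rho_t]$,*
$$J_{S\cup\{t\}}(\theta)-J_S(\theta)\ge a\ell-a^2/2 .$$

**Proof.** Take $f\in\mathcal H_\theta$ and put $v=\|f-f_{S,\theta}\|_\theta$. The objective in (1) is $1$-strongly convex, so its value at $f$ is at least $J_S(\theta)+v^2/2$. Since $K_\theta(x_t,x_t)\le1$, we have $|f(x_t)-f_{S,\theta}(x_t)|\le v$. The new example therefore adds at least $C\rho_t\max\{0,\ell-v\}\ge a(\ell-v)$. Finally, $v^2/2-av\ge-a^2/2$. ∎

Using these lemmas, we first bound the weighted mistakes on separable streams.

**Theorem 1.** *For every family of dimension $m$ and every stream with margin $\gamma$, TOMKC(Vote) satisfies*
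$$\rho M_p+M_n\le13\rho\left(\frac1{\gamma^2}+\frac2\gamma\sqrt{\frac m{\ln(e\rho)}}\right).$$
*In particular, with $\rho=1$ it makes at most $13/\gamma^2+26\sqrt m/\gamma$ mistakes.*

**Proof.** By Lemma 2 with $a=0$, the integrand in (3) is at most $1$. By Lemma 2 with $a=1$, it is at most $e^{-\beta/2}=\tau^2$ whenever $y_tf_{S,\theta}(x_t)\le0$. Note that $\tau\le e^{-1/2}<5/8$.

On a missed positive we have $p_t\le3\tau/8$. The expectation in (3) is then at most $3\tau/8+\tau^2\le\tau$, so $F$ grows by at least $\lambda/2$.

On a false alarm we have $p_t\ge\tau/4$. The expectation is then at most $1-(1-1/e)\tau/4$, so $F$ grows by at least $0.158\,\tau$. Since $\lambda e^{-\lambda/2}\le2/e$, we have $\lambda/\rho=e\lambda\tau^2\le2\tau$. The growth is therefore at least $\lambda/(13\rho)$.

In both cases $F$ grows by at least $\lambda\rho_t/(13\rho)$. Summing over the mistakes, and applying Lemma 1 with $U=1/\gamma$ and $L_S(f)=0$, we get
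$$\frac{\lambda W}{13\rho}\le F(S)\le\frac\lambda{\gamma^2}+\frac{2\sqrt{\lambda m}}\gamma .$$
Rearranging proves the theorem. ∎

We now drop separability. Write $L(f)$ for the weighted hinge loss on the whole stream, and put
$$D=U^2/2+U\sqrt{2m}.$$

**Theorem 2.** *Fix $U>0$ and a stream with $\rho^2T_p+T_n\le V$. Run TOMKC(Draw) with $C=\sqrt{D/V}$. Then for every $\theta\in\Theta$ and every $f$ with $\|f\|_\theta\le U$,*
$$\mathbb E[\rho M_p+M_n]\le\tfrac12L(f)+\sqrt{DV}.$$
*In particular, with $\rho=\alpha T_n/((1-\alpha)T_p)$ and $V=\rho^2T_p+T_n$,*
$$\mathbb E[\textit{sum}]\ge1-\frac{1-\alpha}{2T_n}L(f)-\sqrt{D\left(\frac{\alpha^2}{T_p}+\frac{(1-\alpha)^2}{T_n}\right)} .$$

**Proof.** Let $e_t(\theta)\in[0,1]$ be the probability of a mistake in round $t$ when $\theta$ is drawn. Then $2e_t(\theta)=1-y_tz$, which is at most the hinge loss $\ell$ of Lemma 2. That lemma with $a=C\rho_t$ gives
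$$J_{S\cup\{t\}}(\theta)-J_S(\theta)\ge2C\rho_te_t(\theta)-C^2\rho_t^2/2 .$$
Hoeffding's lemma gives
$$-\ln\mathbb E_{\mu_S}e^{-2C\rho_te_t}\ge2C\rho_t\,\mathbb E_{\mu_S}e_t-C^2\rho_t^2/2 .$$
By (3), $F$ grows in round $t$ by at least $2C\rho_t\mathbb E_{\mu_S}e_t-C^2\rho_t^2$. Summing and applying Lemma 1,
$$2C\,\mathbb E[W]-C^2V\le C\,L(f)+D .$$
Dividing by $2C$ proves the first claim. Multiplying by $(1-\alpha)/T_n$ then gives the second. ∎

If $f$ takes values in $\{-1,+1\}$, then $L(f)/2$ is exactly its weighted mistake count.

**Time Complexity.** Suppose that $\Theta$ is given by a membership test and lies between known concentric balls of radii $R_0\le R_1$. We use the following special case of log-concave sampling (Lovász and Vempala, 2006). For a convex function $g:\Theta\to[0,G]$, the density proportional to $e^{-g}$ can be sampled within total variation $\xi$ at a cost polynomial in $m$, $G$, $\ln(R_1/R_0)$ and $\ln(1/\xi)$. The cost counts arithmetic operations, membership tests and evaluations of $g$.

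By (2) this applies to $g=\beta J_S$, with $G=\beta C\rho|S|$. Each evaluation is one SVM problem on the stored set.

Draw needs one sample per round. On a stream of length $T$, taking $\xi=1/(\rho T)$ adds at most $1$ to $\mathbb E[W]$.

For Vote, Hoeffding's inequality shows that $O(\rho\ln(2t/\delta))$ independent samples with $\xi=\tau/32$ give the required $\hat p_t$, except with probability $\delta/(2t^2)$. Theorem 1 then holds with probability at least $1-\delta$. The same theorem bounds $|S|$, so the number of support vectors is independent of the length of the stream.

In the transductive setting of Lanckriet et al. (2004), the family can be built from the Gram matrices alone.

**Corollary 1.** *Let $\kappa_1,\dots,\kappa_m$ be arbitrary symmetric functions, and let the unlabeled instances $x_1,\dots,x_T$ be given in advance. Then Theorems 1 and 2 hold against every linear combination that is valid on these instances, with $\gamma/\sqrt2$ and $\sqrt2\,U$ in place of $\gamma$ and $U$. The running time is polynomial.*

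**Proof.** Let $\mathcal V$ be the span of the $m$ Gram matrices, with the Frobenius norm. On the domain $\{1,\dots,T\}$, use the family
$$\{(I+A)/2:\ A\in\mathcal V,\ I+A\succeq0,\ A_{tt}\le1\text{ for all }t\}.$$
The admissible matrices $A$ include the unit ball of $\mathcal V$ and lie in its ball of radius $2T$. Membership is a semidefiniteness test. Every valid combination $K$ is admissible and satisfies $(I+K)/2\succeq K/2$. Passing from $K$ to $(I+K)/2$ therefore multiplies norms by at most $\sqrt2$. ∎

## 4. Evaluation of the Bounds

Our evaluation is theoretical. We construct hard kernels and streams, and then compare with batch learning. All implicit constants are universal.

### 4.1. Kernels

Fix integers $m,B,r\ge1$ and put $k=\lceil\sqrt{m/(Br)}\,\rceil$. An instance is a triple $(b,i,v)\in[B]\times[k]\times\{\pm1\}^r$, and we call $(b,i)$ its *cell*. Consider the kernels
$$K\big((b,i,v),(b',i',v')\big)=\mathbb I_{b=b'}\cdot\frac1r\sum_{j=1}^rA_{b,j}(i,i')\,v_jv'_j,\tag{4}$$
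where each $A_{b,j}$ ranges over the positive semidefinite $k\times k$ matrices with unit diagonal.

**Lemma 3.** *The kernels (4) form a family of dimension at most $m$, with at least $\max\{B,\sqrt{mB/r}\}$ cells. For every assignment of vectors $w(b,i)\in\{\pm1\}^r$ to the cells, the function*
$$f_w(b,i,v)=\langle w(b,i),v\rangle/r$$
*has norm at most $\sqrt B$ under some kernel of the family.*

**Proof.** Each kernel is a sum of products of positive semidefinite kernels, and has unit diagonal. The dimension is $Br\binom k2$. This is at most $m$, because $\binom{\lceil x\rceil}2\le x^2$ for all $x>0$. The number of cells is $Bk$.

Given $w$, choose $A_{b,j}(i,i')=w_j(b,i)\,w_j(b,i')$. The resulting kernel has the feature map
$$\Phi_{b',j}(b,i,v)=\mathbb I_{b=b'}\,w_j(b,i)\,v_j/\sqrt r .$$
The function $f_w$ corresponds to the weight vector whose $Br$ entries all equal $1/\sqrt r$. That vector has norm $\sqrt B$. ∎

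Now take $r=1$, $v=1$ and $B=\lfloor U^2\rfloor$, where $U\ge2$. Lemma 3 gives a set of
$$n\ge\max\{B,\sqrt{mB}\}=\Omega(U^2+U\sqrt m)\tag{5}$$
points on which every $\pm1$ function has norm at most $U$ under some kernel of the family.

### 4.2. Data Streams

**Theorem 3.** *Let $m\ge1$.*

*(a) For all $\rho\ge1$ and $\gamma\le1/7$ there is a family of dimension at most $m$ such that every randomized learner, on some stream with margin $\gamma$, has*
$$\mathbb E[\rho M_p+M_n]=\Omega\left(\frac\rho{\gamma^2}+\frac\rho\gamma\sqrt{\frac m{\ln(e\rho)}}\right).$$

*(b) Let $U\ge2$, $T_n\ge T_p\ge1$, $\alpha=1/2$ and $\rho=T_n/T_p$. There is a family of dimension at most $m$ with the following property. For every randomized learner there are a stream with these class sizes, and a function $f$ of norm at most $U$ under some kernel of the family, such that*
$$\mathbb E[\textit{sum}]\le1-\frac{L(f)}{4T_n}-\Omega\Big(\min\big\{1,\sqrt{D/T_p}\big\}\Big).$$

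**Proof.** In each part we construct a random stream, so it suffices to treat deterministic learners.

(a) Let $N=\lfloor\rho\rfloor+1$ and $h=\lceil4\lambda\rceil$. Two independent uniform vectors in $\{\pm1\}^{4h}$ have inner product above $2h$ with probability at most $e^{-h/2}\le(e\rho)^{-2}$. Since $\binom N2\le\rho^2$, there are $u_1,\dots,u_N\in\{\pm1\}^{4h}$ whose pairwise inner products are all at most $2h$.

Use Lemma 3 with $r=7h\le35\lambda$ and $B=\lfloor1/(49\gamma^2)\rfloor$. Visit the cells one after another. In each cell present the vectors $v_l=(u_l,\mathbf 1_{3h})$ for $l=1,\dots,N$. Label one of them positive and the others negative. The positive index $l^*$ is uniform and independent across cells.

Assign $w=(u_{l^*},-\mathbf 1_{3h})$ to each cell. Then $f_w=1/7$ on the positives and $f_w\le-1/7$ on the negatives. The function $7f_w$ has norm at most $7\sqrt B\le1/\gamma$, so the stream has margin $\gamma$.

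Condition on the earlier cells, and consider the prediction made at position $l$ after $l-1$ negative labels in the current cell.

- If it is $+1$, it costs $1$ on the event $l^*>l$, which has probability $(N-l)/N$.
- If it is $-1$, it costs $\rho\ge N-l$ on the event $l^*=l$, which has probability $1/N$.

Each cell therefore costs at least $\sum_l(N-l)/N=\lfloor\rho\rfloor/2\ge\rho/4$ in expectation. Multiplying by the number of cells proves (a).

(b) Use the $n\ge4$ points of (5) and reserve two of them. Choose $n'=\min\{n-2,T_p\}$ of the others, and run $q=\lfloor T_p/n'\rfloor$ independent episodes at each.

An episode repeats its point with independent labels, each positive with probability $1/(1+\rho)$. It ends at the first positive or after $\lfloor\rho\rfloor$ rounds. All episodes together use at most $T_p$ positives and at most $\rho T_p=T_n$ negatives. Complete the stream with positives at one reserved point and negatives at the other.

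In every round of an episode, either prediction has conditional expected cost $\rho/(1+\rho)$. This is half the conditional mean of $\rho_t$. Hence $\mathbb E[W]\ge\frac12\mathbb E\sum_t\rho_t$, where the sum runs over the episode rounds.

For each chosen point $x$, let $Z_x=\sum_{t:x_t=x}\rho_ty_t$. Let $f$ be a $\pm1$ function with $f(x)Z_x=|Z_x|$ that is also correct on the reserved points. Then $L(f)=\sum_t\rho_t-\sum_x|Z_x|$, and so
$$\mathbb E\big[W-\tfrac12L(f)\big]\ge\tfrac12\sum_x\mathbb E|Z_x| .$$

Each $Z_x$ is a sum of $q$ independent episode totals $Y$, which have mean zero by optional stopping. An episode has no positive with probability $(1+1/\rho)^{-\lfloor\rho\rfloor}\ge1/e$, and then $Y=-\lfloor\rho\rfloor$. Thus $\mathbb E|Y|\ge2\lfloor\rho\rfloor/e\ge\rho/e$. Symmetrization, Khintchine's inequality and Cauchy–Schwarz give
$$\mathbb E|Z_x|\ge\frac1{2\sqrt2}\,\mathbb E\Big(\sum Y^2\Big)^{1/2}\ge\frac{\sqrt q}{2\sqrt2}\,\mathbb E|Y| .$$
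Since $q\ge T_p/(2n')$, we obtain $\mathbb E[W-L(f)/2]=\Omega(\rho\sqrt{n'T_p})$. Dividing by $2T_n=2\rho T_p$ and using $n=\Omega(D)$ proves (b). ∎

Thus Theorem 1 is optimal in $m$, $\gamma$ and $\rho$ simultaneously. Theorem 2 is optimal for balanced accuracy whenever its regret term is at most $1$.

### 4.3. Comparison with Batch Learning

The square-root law also holds for i.i.d. data. Part (b) below applies to any method of choosing a kernel from the family, including margin maximization. We make the usual measurability assumptions.

**Theorem 4.** *Let $m\ge1$ and $\gamma\le1/2$.*

*(a) Let $\varepsilon,\delta\le1/100$. In the worst case over families of dimension at most $m$, the number of examples needed to learn distributions with margin $\gamma$ to error $\varepsilon$, with confidence $1-\delta$, is*
$$\Theta\left(\frac{\gamma^{-2}+\sqrt m/\gamma+\ln(1/\delta)}\varepsilon\right).$$

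*(b) Fix any family of dimension $m$ and any distribution, and put $M=208/\gamma^2+104\sqrt m/\gamma$. With probability at least $1-\delta$ over $n$ examples, every $\theta\in\Theta$ and every $f$ with $\|f\|_\theta\le1$ satisfy*
$$\Pr[yf(x)\le0]\le\frac1n\sum_{t=1}^n\mathbb I_{y_tf(x_t)<\gamma}+\sqrt{\frac{8\big(M\ln(2n+1)+\ln(2/\delta)\big)}n}.$$

**Proof.** (a) Littlestone (1989) showed that a deterministic mistake-driven learner with mistake bound $M_0$ yields a batch learner using $O((M_0+\ln(1/\delta))/\varepsilon)$ examples. Apply this to Theorem 1 with $\rho=1$. Conversely, learning all labelings of $n\ge2$ points requires $\Omega((n+\ln(1/\delta))/\varepsilon)$ examples (Ehrenfeucht et al., 1989). Apply this to (5) with $U=1/\gamma$.

(b) We turn the mistake bound into a cover, as Zhang (2002) did for linear classes. Let $a_f=\mathbb I_{yf(x)\le0}$ and $b_f=\mathbb I_{yf(x)<\gamma}$, so that $a_f\le b_f$.

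On labeled examples, use the family $(yy'K_\theta(x,x')+1)/2$. The function $g=\gamma/2-yf(x)$ has squared norm at most $2(1+\gamma^2/4)\le4$ in this family. Moreover, $g\ge\gamma/2$ where $a_f=1$, and $g\le-\gamma/2$ where $b_f=0$. So the examples with $a_f=b_f$, labeled by the sign of $g$, have margin $\gamma/4$.

Fix a list of $2n$ examples. Run the deterministic TOMKC(Vote) with $\rho=1$ along the list, giving feedback only where $a_f=b_f$. By Theorem 1 it makes at most $M$ mistakes. Correct these mistakes and write the resulting predictions as a vector $\chi\in\{0,1\}^{2n}$. Then $a_f\le\chi\le b_f$ on the list.

The positions of the mistakes determine $\chi$, since each stored label is the opposite of the prediction made there. Hence at most $(2n+1)^M$ vectors $\chi$ arise as $\theta$ and $f$ vary.

Let $\varepsilon$ be the square root in the statement, and note that $n\varepsilon^2\ge2$. Draw an independent second sample. By Chebyshev's inequality, the failure probability is at most twice the probability that, for some $f$, the mean of $a_f$ on the second sample exceeds the mean of $b_f$ on the first by more than $\varepsilon/2$. The corresponding $\chi$ then has at least the same gap between its two halves.

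Condition on the $2n$ examples and swap each of the $n$ pairs at random. By Hoeffding's inequality, a fixed $\chi$ has such a gap with probability at most $e^{-n\varepsilon^2/8}$. The failure probability is therefore at most $2(2n+1)^Me^{-n\varepsilon^2/8}=\delta$. ∎

### 4.4. Results and Discussion

Table 1 compares the complexity terms for linear combinations of $m$ kernels at margin $\gamma$.

**Table 1:** Bounds for learning a linear combination of kernels.

| Source | Complexity term | Data |
|---|---|---|
| Ying and Campbell (2009) | $\tilde O(m/\gamma^2)$ | i.i.d. |
| Srebro and Ben-David (2006) | $\tilde O(1/\gamma^2+m)$ | i.i.d. |
| This paper | $\Theta(1/\gamma^2+\sqrt m/\gamma)$ | i.i.d. or adversarial |

**The usual Rademacher analysis cannot reach this rate.** Take $B=r=1$ in Lemma 3. The unit-norm predictors then include every sign pattern on $k\ge\sqrt m$ points. If each point is repeated $n/k$ times, Khintchine's inequality shows that their Rademacher complexity is at least $\sqrt{k/(2n)}$. Any bound that pays this complexity divided by $\gamma$ needs $n=\Omega(\sqrt m/\gamma^2)$. The same obstacle applies to online analyses that pass through regret for linear losses, as the standard analyses of gradient and exponentiated-gradient updates do.

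**Some advance knowledge is necessary.** We assumed that either the family or the unlabeled instances are known. Suppose instead that the learner sees only the base kernel values among the instances revealed so far. Draw $y_0,\dots,y_m$ uniformly at random and let $\kappa_0=I$. For $j\ge1$, let $\kappa_j$ have the entry $y_i$ at positions $(i,j)$ and $(j,i)$ for each $i<j$, and zeros elsewhere. Then $\kappa_0+\sum_jy_j\kappa_j=yy^\top$ is valid and has margin $1$. The entries visible in round $j$ depend only on $y_0,\dots,y_{j-1}$, so every such learner makes at least $m/2$ mistakes in expectation.

**Scope.** The rates are worst-case over families, and particular families can be easier. For convex combinations, the known term $\gamma^{-2}\ln m$ is smaller once $m$ is large enough. The sampler runs in polynomial time but is far more expensive than a CSOMKC update, and we have not tested it empirically.

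## 5. Conclusion

We determined the worst-case price of learning a kernel from an $m$-dimensional linear family. At margin $\gamma$ it is of order $\sqrt m/\gamma$, on top of the $1/\gamma^2$ needed for a known kernel. Under asymmetric costs both terms scale with $\rho$, and the first is also divided by $\sqrt{\ln(e\rho)}$. Sampling kernels according to the cost-sensitive SVM objective attains these rates in polynomial time. The same analysis gives the optimal balanced-accuracy regret, and it replaces the linear dependence on $m$ in the batch theory by a square root.

## References

N. Aronszajn. Theory of reproducing kernels. *Transactions of the AMS*, 1950.

A. Blum and A. Kalai. Universal portfolios with and without transaction costs. *Machine Learning*, 1999.

B. K. Colbert and M. M. Peet. A convex parametrization of a new class of universal kernel functions. *JMLR*, 2020.

C. Cortes, M. Mohri, and A. Rostamizadeh. Generalization bounds for learning kernels. *ICML*, 2010.

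A. Ehrenfeucht, D. Haussler, M. Kearns, and L. Valiant. A general lower bound on the number of examples needed for learning. *Information and Computation*, 1989.

M. Girolami and S. Rogers. Hierarchic Bayesian models for kernel learning. *ICML*, 2005.

D. P. Helmbold, N. Littlestone, and P. M. Long. Apple tasting. *Information and Computation*, 2000.

S. C. H. Hoi, R. Jin, P. Zhao, and T. Yang. Online multiple kernel classification. *Machine Learning*, 2013.

L. Jie, F. Orabona, M. Fornoni, B. Caputo, and N. Cesa-Bianchi. OM-2: An online multi-class multi-kernel learning algorithm. *CVPR Workshops*, 2010.

S. M. Kakade, S. Shalev-Shwartz, and A. Tewari. Regularization techniques for learning with matrices. *JMLR*, 2012.

A. Kalai and S. Vempala. Efficient algorithms for universal portfolios. *JMLR*, 2002.

G. R. G. Lanckriet, N. Cristianini, P. Bartlett, L. El Ghaoui, and M. I. Jordan. Learning the kernel matrix with semidefinite programming. *JMLR*, 2004.

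N. Littlestone. From on-line to batch learning. *COLT*, 1989.

N. Littlestone and M. K. Warmuth. The weighted majority algorithm. *Information and Computation*, 1994.

L. Lovász and S. Vempala. Fast algorithms for logconcave functions: sampling, rounding, integration and optimization. *FOCS*, 2006.

D. Sahoo, P. Zhao, and S. C. H. Hoi. Cost-sensitive online multiple kernel classification. *ACML*, 2016.

S. Shalev-Shwartz and Y. Singer. A primal-dual perspective of online learning algorithms. *Machine Learning*, 2007.

N. Srebro and S. Ben-David. Learning bounds for support vector machines with learned kernels. *COLT*, 2006.

Y. Ying and C. Campbell. Generalization bounds for learning the kernel. *COLT*, 2009.

T. Zhang. Covering number bounds of certain regularized linear function classes. *JMLR*, 2002.
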